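# Two-Armed Latent-State Bandits Can Simulate Any Finite-Horizon POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent-state bandit, rewards depend on a hidden Markov chain that the learner cannot influence. This autonomy suggests that the problem is easier than a partially observable Markov decision process (POMDP), and that short summaries of the history can replace a model. We prove that two-armed latent-state bandits can simulate every finite-horizon POMDP with a polynomial increase in size. The simulation works for any self-transition probability $1-q$ with $0<q\le 1/2$ and any Gaussian noise level $0<\sigma\le 1$. It also holds when traffic can be split across the arms.

Three lower bounds follow. It is PSPACE-hard to distinguish instances on which almost all regret is avoidable from instances on which a fair coin is almost optimal. Improving appreciably on the coin can require a history summary of $S^{\Omega(1)}$ bits, where $S$ is the number of states. Without the model, it can require $\exp(S^{\Omega(1)})$ rounds. Each gap has order $\sigma\sqrt q$ per round, up to logarithmic factors. At constant noise this matches what a generic non-stationary bandit algorithm already guarantees.

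## 1 Introduction

Many bandit applications involve conditions that change the ranking of the arms, evolve regardless of the learner's decisions, and are never observed. An advertising platform, for example, can neither see nor control shifts in demand. The latent-state bandit models these conditions by an autonomous hidden Markov chain.

Jin et al. (2026) propose to handle this problem without estimating the chain. They give a contextual learner the last action-reward pair and a *fingerprint* formed by probing several arms, either in sequence or on concurrent units. For two states that switch with probability at most $q$, they show that idealized periodic probing has dynamic regret $O(\sqrt q)$ per round, plus an identification error. They distinguish their setting from POMDPs in part by its autonomous transitions, and they leave richer summaries for future work.

There is good reason to expect richer summaries to succeed. If every arm were observed, acting would reduce to prediction, and a window of $O(\log S)$ observations predicts any $S$-state hidden Markov model to constant accuracy (Sharan et al., 2018). The basic question is therefore how much of the difficulty of a POMDP remains when actions affect only what is seen and earned. We show that the full difficulty of finite-horizon planning remains, even with two arms, noisy rewards and a slowly switching state.

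### 1.1 Key Challenges

1. **No feedback to the environment.** The chain never receives an action, so it cannot store the state of a controlled process. It also has only $\log S$ bits of memory.
2. **Probing.** If the state is sticky, the learner can sample both arms before it changes. Choosing one arm does not appear to rule out seeing the other.
3. **Long-run performance.** Solving the simulated problem must matter in a constant fraction of rounds. A learner that failed must be unable to catch up by watching the rewards.

### 1.2 Our Contributions

1. **Universality.** Theorem 1 maps any finite-horizon POMDP to a two-armed instance of polynomial size. The optimal regret, as a fraction of the regret of a fair coin, is one minus the value of the POMDP, up to any prescribed error. The reduction preserves memory lower bounds.
2. **Limits of lightweight methods.** Corollaries 1 and 2 and Theorem 2 give the lower bounds on computation, memory and samples. Each applies to arbitrary algorithms, including those with adaptive probing schedules.
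3. **The role of probing.** The results hold for sticky noisy chains even with concurrent units, when total traffic is fixed. Theorem 1 also holds for single-unit learners on noiseless chains whose fingerprints are all distinct. Thus neither stickiness nor identifiable fingerprints is sufficient on its own.

### 1.3 Related Work

**Hidden-state bandits.** Zhou et al. (2021) compete with the optimal belief-based policy under non-degeneracy assumptions. Hong et al. (2020) and Li and Stoltz (2026) study related models with changing latent states. Autonomous POMDPs also arise in sensor scheduling (Rezaeian et al., 2010). In this literature the problem is treated as a special POMDP. Our reduction goes in the other direction.

**Restless bandits and reinforcement learning.** Finite-horizon POMDPs are PSPACE-hard to solve and to approximate (Papadimitriou and Tsitsiklis, 1987; Lusena et al., 2001). They can take exponentially many samples to learn (Krishnamurthy et al., 2016). Restless bandits are also PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). All these constructions use action-dependent transitions, and the last has an exponentially large joint state space. Mossel and Roch (2005) use parities to show that learning hidden Markov models is computationally hard. Our learning bound also uses parities, but it is statistical and unconditional.

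**Short memory.** Short windows suffice for prediction (Sharan et al., 2018) and for POMDPs with informative observations (Golowich et al., 2023). Feige et al. (2014) show that under adversarial rewards, bandit feedback makes it very costly to lose track of a stateful policy. We exploit a similar effect in a known finite Markov model.

**Cryptography.** Our building blocks are classical. Oblivious transfer (Even et al., 1985) is complete for secure computation (Kilian, 1988) and underlies one-time programs (Goldwasser et al., 2008; Goyal et al., 2010). The menus below are due to Brassard et al. (1986), and the tokens follow Wegman and Carter (1981). Our use of noise follows Crépeau and Kilian (1988) and Bennett et al. (1995). What is new here is their realization in the rewards of a sticky chain with logarithmic memory, and the conversion of their outcome into long-run regret. No cryptographic assumption is made.

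## 2 Setup and Notations

**Latent-state bandit model.** An instance consists of an ergodic chain $(s_t)$ on $S$ states with transition matrix $\mathbf P$, an initial distribution, and means $\mu_{s,a}\in[0,1]$ for $a\in\{0,1\}$. Playing $a_t$ reveals $r_t=\mu_{s_t,a_t}+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$. The fingerprint of $s$ is $(\mu_{s,0},\mu_{s,1})$. We consider two regimes.

- In the **sticky regime**, $\sigma\in(0,1]$ and $q\in(0,1/2]$ are prescribed, and $P_{ss}=1-q$ for every $s$.
- In the **noiseless regime**, $\sigma=0$ and $\mathbf P$ is unrestricted. We then set $q=1$.

**Dynamic regret.** Let $\Delta_{s,a}=\max_{a'}\mu_{s,a'}-\mu_{s,a}$ and $R_T=\sum_{t\le T}\Delta_{s_t,a_t}$. For a policy $A$, define
$$\rho(A)=\limsup_{T\to\infty}\mathbb E R_T/T,\qquad \rho^*=\inf_A\rho(A).$$
The infimum is over policies that know the instance and play one arm per round.

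**Concurrent units.** All our lower bounds in the sticky regime also cover policies that split traffic. Such a policy chooses nonnegative weights with $\lambda_{t,0}+\lambda_{t,1}=1$. For each arm of positive weight it observes an independent $\mathcal N(\mu_{s_t,a},\sigma^2/\lambda_{t,a})$ variable, and it pays $\sum_a\lambda_{t,a}\Delta_{s_t,a}$. This includes the randomized probing of Jin et al., whose experiments give each of two units variance $2\sigma^2$.

**History summaries.** A *$B$-bit policy* keeps a summary $Z_t\in\{0,1\}^B$. Its action is a randomized function of $(t,Z_t)$. Its next summary is a randomized function of $t$, $Z_t$, the action and the observation. These functions are arbitrary and may depend on the instance. The value $B=\infty$ means no restriction.

**POMDPs.** A POMDP $\mathcal M$ of size $N\ge2$ has sets $X,U,O,\Omega$ with at most $N$ elements each, a horizon $H\le N$, a start $x_1\in X$, and a target $W\subseteq X$. At step $h$ the agent chooses $u_h\in U$, and
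$$(x_{h+1},o_h)=f_h(x_h,u_h,\omega_h),$$
where the $\omega_h$ are independent and uniform on $\Omega$. The agent sees only $o_h\in O$.

Let $\mathrm{val}(\mathcal M)$ be the maximum probability that $x_{H+1}\in W$. Let $\mathrm{val}_B(\mathcal M)$ be this maximum over agents that carry $B$ bits between steps. Any finite-horizon POMDP with rewards in $[0,1]$ can be put in this form at polynomial cost, up to a prescribed error in its value per step. To do so, round its probabilities and let the reward of a uniformly random step be the probability of success.

**Notations.** The symbols $c$ and $C$ denote positive absolute constants, and $\oplus$ denotes bitwise addition modulo two. Short strings are padded with zeros.

## 3 Arm Choice as Oblivious Transfer

**Example 1.** Suppose that a noiseless state lasts one round and that its two means encode strings $w_0,w_1$. The learner obtains the string of its choice and loses the other. The chain evolves in the same way in both cases, but the learner has made an irreversible decision.

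We build environments from two operations. A **transfer** offers two strings $w_0,w_1\in\{0,1\}^{2k}$, on sides $0$ and $1$. A **bet** on a bit $\xi$ makes arm $\xi$ the better arm for a stretch of rounds.

A **script** is a fixed list of operations, with $n_b\ge2$ bets and at most $2n_b$ transfers. Its strings and bits, which we call its *data*, are read from a register of $O(k)$ bits. The register starts blank and is updated at random before each operation.

**Lemma 1 (Running a script).** *Let $0<\varepsilon<1/2$ and $4n_b2^{-k}\le\varepsilon^2$. In either regime there is an instance with $2^{O(k)}$ states that runs independent copies of the script, called cycles. The timings of the operations are independent of each other and of the data.*

*The timing of bet $i$ determines a stake $G_i$. Playing the correct arm throughout costs $0$, and playing the other arm costs $2G_i$. Let $G$ be the total stake of a cycle, let $\bar\tau\le 2^{O(k)}/q$ be the mean cycle length, and put $g=\mathbb EG/\bar\tau$. Then:*

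*(i) $\mathbb EG^2\le2(\mathbb EG)^2$, and every policy has expected regret at most $2\varepsilon\,\mathbb EG$ per cycle outside the bets. Moreover, $g\ge1/8$ in the noiseless regime and $g\ge c\varepsilon^3\sigma\sqrt q/k^{3/2}$ in the sticky regime.*

*(ii) A single-unit learner can obtain the string of its choice in every transfer and play the arm of its choice throughout every bet. Its choices may depend on earlier strings. It fails with probability at most $\varepsilon^2$ per cycle, whatever happened in earlier cycles.*

*(iii) Each operation has a set of timings, called regular, of probability at least $1-2^{-k}$. Fix a policy, its summary, and a regular timing for a transfer. There is a simulator that does not know the data, names a side $\iota$, receives only $w_\iota$, and produces a transcript of the transfer. For every $(w_0,w_1)$, this transcript is within total variation $2^{-k}$ of the real one. Transcripts include the policy's randomness and determine $\iota$.*

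*(iv) If a bet has regular timing and its bit is uniform and independent of the history, every policy has expected regret at least $(1-\varepsilon)G_i$ on it.*

The proof is in Appendix A.

### 3.1 Intuition

In the sticky regime, each arm carries a weak codeword at a rate between half the channel capacity and the full capacity. A learner that stays on one arm can decode it. Any learner gives at most half of its traffic to one of the arms, and so remains uncertain about that arm's codeword. Hashing turns this uncertainty into a secret key. A common shift in both arms serves as a clock and costs no regret.

## 4 Simulating a POMDP

### 4.1 Menus and Locks

A **menu** with entries $F_1,\dots,F_J\in\{0,1\}^{2k}$ uses $J$ transfers. Let $p_0=0$, and let $p_1,\dots,p_J$ be independent uniform strings. Transfer $j$ offers $F_j\oplus p_{j-1}$ ("take") and $p_j\oplus p_{j-1}$ ("skip"). The index of the first take, if there is one, is the learner's *query*.

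A **lock** with password $z\in\{0,1\}^n$ and content $F\in\{0,1\}^{2k}$ uses $n$ transfers. Draw shares $\psi_1,\dots,\psi_n$ uniformly subject to $\bigoplus_j\psi_j=F$. Transfer $j$ offers $\psi_j$ on side $z_j$ and an independent uniform string on the other side. The sequence of chosen sides is the learner's *guess*.

**Lemma 2.** *Fix the entries of a menu, or the password and content of a lock. Suppose a learner adaptively receives one string per transfer. Each received string is uniform given the past, with two exceptions:*

*(a) At the query $j$ of a menu, the strings received so far in that menu sum to $F_j$.*

*(b) At the end of a lock whose guess equals the password, the strings received in that lock sum to $F$.*

The proof is in Appendix B. A menu needs to store only two pads at a time. A lock needs only the current pair of strings and the running sum of its shares, besides its password and content.

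### 4.2 The Construction

The learner will carry the state of the POMDP as a token that it can neither read nor alter. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge4N^2/\varepsilon$, and identify $X$ with a subset of $\mathbb F$. For $h\le H+1$, draw a key consisting of independent uniform $\alpha_h\in\mathbb F\setminus\{0\}$ and $\gamma_h\in\mathbb F$. Define
$$\mathrm{tok}_h(x)=\alpha_hx+\gamma_h .$$

**Algorithm 1: One cycle of the environment.** All $z_i,\xi_i\in\{0,1\}^k$ are independent and uniform.

1. Run a transfer with both strings equal to $\mathrm{tok}_1(x_1)$.
2. For $h=1,\dots,H$, draw $\omega_h$ and run a menu indexed by $(y,u)\in\mathbb F\times U$. If $y=\mathrm{tok}_h(x)$ for some $x\in X$, the entry is $(\mathrm{tok}_{h+1}(x'),o)$, where $(x',o)=f_h(x,u,\omega_h)$. Otherwise it is $0$.
3. Run a menu indexed by $y\in\mathbb F$. The entry is $(1,z_1)$ if $y\in\mathrm{tok}_{H+1}(W)$, and $0$ otherwise.
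4. Let $R$ be the number of transfers in steps 1–3. For $i=1,\dots,R$, run a lock with password $z_i$ and content $(z_{i+1},\xi_i)$. After each lock, run $k$ bets on the bits of $\xi_i$.

Take $k=\lceil C\log_2(N/\varepsilon)\rceil$, with $C$ large enough that the entries fit in $2k$ bits and $4Rk2^{-k}\le\varepsilon^2$. There are $Rk$ bets and $R+Rk$ transfers. Each variable is drawn when first needed and discarded after its last use, so $O(k)$ bits are stored at any time. Thus Lemma 1 applies.

**Theorem 1 (Universality).** *Let $\mathcal M$ be a POMDP of size $N$, and let $0<\varepsilon<1/2$. In either regime there are a two-armed instance with $S\le(N/\varepsilon)^C$ states and a number $g$ such that:*

*(a) The policy that tosses a fair coin in each round has $|\rho-g|\le\varepsilon g$.*

*(b) $\rho^*\le(1-\mathrm{val}(\mathcal M)+\varepsilon)\,g$.*

*(c) For every $B\le\infty$, every $B$-bit policy and every $T\ge(N/\varepsilon)^C/q$,*
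$$\mathbb ER_T\ \ge\ (1-\mathrm{val}_B(\mathcal M)-\varepsilon)\,gT .$$

*In particular, $|\rho^*/g-(1-\mathrm{val}(\mathcal M))|\le\varepsilon$. In the sticky regime,*
$$g\ \ge\ \frac{c\,\varepsilon^3\,\sigma\sqrt q}{\log^{3/2}S}.$$
*In the noiseless regime, $g\ge1/8$ and all fingerprints are distinct. For rational $\varepsilon,\sigma,q$, the instance and $g$ are computable in time polynomial in $N/\varepsilon$ and the input length.*

The proof is in Appendix B. The number of states does not depend on $q$ or $\sigma$.

## 5 Limits of Lightweight Methods

Fix a rational $\varepsilon\in(0,1/4)$ and either regime, with rational $\sigma$ and $q$. In each statement, $g$ is the regret per round of a fair coin up to a factor $1\pm\varepsilon$, and it obeys the lower bounds of Theorem 1. The proofs are in Appendix C.

**Corollary 1 (Computation).** *Given a two-armed instance and $g$, it is PSPACE-hard to distinguish $\rho^*\le\varepsilon g$ from $\rho^*\ge(1-\varepsilon)g$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time algorithm achieves $\mathbb ER_T\le(\rho^*+g/2)T$ on all these instances for all $T$ beyond a polynomial threshold, even when it is given the model.*

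**Corollary 2 (History summaries).** *There are two-armed instances with arbitrarily large $S$ on which $\rho^*\le\varepsilon g$, while every policy $A$ with at most $S^c$ bits has $\rho(A)\ge(1-\varepsilon)g$.*

Corollary 2 applies to every finite-precision representation of the history, including lagged windows, fingerprints, regression statistics and recurrent networks. Its bound is exponentially larger than the window that suffices for prediction.

A sample lower bound does not follow from Theorem 1, because simulation errors accumulate over exponentially many cycles. We prove it separately.

**Theorem 2 (Learning).** *For all large $n$ there are two-armed instances $I_\theta$, $\theta\in\{0,1\}^n$, with at most $n^C$ states and a common $g$, each with $\rho^*\le\varepsilon g$. Every policy that is not told $\theta$ satisfies, on average over $\theta$,*
$$\mathbb ER_T\ge(1-\varepsilon)\,gT\qquad\text{for all } n^C/q\le T\le2^{n/2}.$$

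### 5.1 A Unified View

**The order $\sqrt q$ is tight.** Run Exp3.S (Auer et al., 2002) on rewards clipped at $O(\sqrt{\log(1/q)})$, and restart it every $\lceil1/q\rceil$ rounds. Each run contains $O(1)$ switches in expectation, so its tracking bound gives regret $O(\sqrt q\log(1/q))$ per round on every sticky instance. This algorithm needs no model and stores two weights. At constant noise, our lower bounds match it up to factors polylogarithmic in $S/q$. They do so even against the weaker benchmark $\rho^*$.

**When do short histories suffice?** Suppose the chain is sticky and, in addition, its fingerprints are at Euclidean distance at least $\Gamma$ from each other. Two consecutive pulls then identify the state with error at most $q+(S-1)e^{-\Gamma^2/(8\sigma^2)}$, as Jin et al. show.

A learner that knows the model can follow the optimal policy for the decoded state for $\lceil1/q\rceil$ rounds, and then probe again. By the Markov property, knowing the state is at least as useful as knowing the earlier history. This learner therefore uses a window of length $O(1/q)$ and has
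$$\rho\ \le\ \rho^*+3q+(S-1)e^{-\Gamma^2/(8\sigma^2)}.$$
Corollary 2 shows that neither assumption can be dropped.

## 6 Conclusion

Two arms and an autonomous hidden chain suffice to simulate any finite-horizon POMDP. For sticky noisy chains, no method with polynomial time, small memory or polynomially many samples can guarantee excess regret much below $\sigma\sqrt q$. Stronger guarantees must use further structure, such as separated fingerprints.

These are worst-case results, and the exponent $C$ is large. We have not determined the best memory exponent, or whether the factor $\log^{3/2}S$ can be removed.

## A Proof of Lemma 1

The hidden state is a position in the cycle together with the register. Each cycle begins with a marker, during which the register is blank, and the chain starts there. We keep only reachable states. Every state leads back to the start, which has a self-loop, so the chain is ergodic.

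### A.1 The noiseless regime

The marker has both means $1/2$ and is left with probability $1/2$ in each round. A transfer takes one round and has means $\varepsilon2^{-2k-1}w_a\in[0,\varepsilon/2)$, where $w_a$ is read as an integer. A bet takes one round and has means $\mathbf 1\{a=\xi\}$, so its stake is $1/2$.

Each transfer costs at most $\varepsilon/2$, and $g\ge(n_b/2)/(3n_b+2)\ge1/8$. This gives (i). While the reward is $1/2$, the learner plays the arm it wants for the first operation. After that it counts rounds, which gives (ii). All timings are regular, and (iii) and (iv) hold without error.

### A.2 The sticky construction

Choose a large integer $C_1$, and then an integer $C_2$ large in terms of $C_1$. Put
$$b=C_1k,\quad \beta=b\ln2,\quad m=20000\,b,\quad L=C_2k,\quad D=L/q,$$
$$\delta=\sigma\sqrt{\frac{3\beta}{mD}},\qquad \Lambda=\Big\lceil\frac{50\beta m}{\varepsilon^4}\Big\rceil,\qquad d=\frac{\varepsilon\sigma}{\sqrt{\Lambda D}} .$$
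Both $\delta$ and $d$ are at most $1/40$. All estimates below survive rounding them to rationals with relative error $10^{-4}$.

**Code and hash.** Fix words $\mathbf c(v)\in\{\pm1\}^m$, for $v\in\{0,1\}^b$, with $\langle\mathbf c(v),\mathbf c(v')\rangle\le m/100$ whenever $v\ne v'$. By Hoeffding's inequality, one word excludes at most a fraction $e^{-b}$ of all words. A greedy search therefore finds them in time $2^{O(k)}$.

For $\zeta\in\mathbb F_{2^b}$, let $\phi_\zeta(v)$ be the first $2k$ bits of the product $\zeta v$. This is a universal hash family.

**Chips.** Every position of the cycle is left with probability $q$ per round, and the register changes only when the position does. Hence $P_{ss}=1-q$. A *chip* is a run of $L$ positions with the same means. Its duration is a sum of $L$ independent geometric variables. It lies in $[0.99D,1.01D]$ except with probability $2e^{-cL}$, uniformly in $q$. The timing of an operation is regular if all its chips have durations in this range.

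The marker is one chip with both means $0$. The remaining chips have baselines $1/3,2/3,1/3,\dots$, common to both arms. The operations add signals to these baselines.

- A transfer has three phases of $m$ chips. It draws independent uniform $v_0,v_1,\zeta\in\{0,1\}^b$ and stores them in the register. In chip $j$ of the first phase, arm $a$ has signal $\delta\,\mathbf c(v_a)_j$. In the second phase, both arms carry $\delta\,\mathbf c(\zeta)$. In the third, both carry $\delta\,\mathbf c(e_0e_1)$, where $e_0e_1$ is the concatenation of the strings $e_a=w_a\oplus\phi_\zeta(v_a)$.
- A bet has one chip without signal, followed by $\Lambda$ chips in which only arm $\xi$ has signal, equal to $d$. If these $\Lambda$ chips last $\tau$ rounds, the stake is $d\tau/2$.

A cycle has $2^{O(k)}$ chips, so there are $2^{O(k)}$ states. For large $C_2$, all chips of a cycle have durations in the stated range except with probability $2^{-k-2}$.

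**Proof of (i).** The total stake is proportional to a sum of independent geometric variables, so $\mathbb EG^2\le2(\mathbb EG)^2$. In a transfer, the arms differ only during the first phase. Its expected regret is therefore at most
$$2\delta mD=2\sigma\sqrt{3\beta mD}\ \le\ \varepsilon\cdot\tfrac12\varepsilon\sigma\sqrt{\Lambda D}=\varepsilon\,\mathbb EG_i .$$
Also $\bar\tau\le D(1+6mn_b+(\Lambda+1)n_b)\le2\Lambda Dn_b$. Thus $g\ge d/4\ge c\varepsilon^3\sigma\sqrt q/k^{3/2}$.

**Proof of (iv).** However traffic is split, each of the $\tau\le1.01\Lambda D$ rounds contributes $d^2/(2\sigma^2)$ to the Kullback–Leibler divergence between the cases $\xi=0$ and $\xi=1$. By Pinsker's inequality, their total variation is at most $\varepsilon$. The expected weight on the wrong arm is thus at least $(1-\varepsilon)/2$ in each round.

### A.3 Following the script

**Proof of (ii).** Let $\ell=\lfloor D/100\rfloor$. The learner keeps a level in $\{0,1/3,2/3\}$. It changes this level whenever the average of its last $\ell$ rewards is within $1/20$ of another level. Its chip counter is zero at level $0$, and every change to a nonzero level increments it.

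Suppose all chips of the cycle have durations in the stated range. The noise average over a given window exceeds $1/40$ in absolute value with probability at most $2e^{-\ell/3200}$. There are at most $2^{O(k)}D$ windows, and $D\ge C_2k$. So no window in the cycle does this, except with probability $2^{-k-2}$.

Each reward average is then within $1/20$ of the averaged baseline, which moves monotonically between consecutive levels. The counter is therefore zero after $\ell$ rounds of the marker. Each later chip is detected exactly once, within its first $\ell$ rounds.

The learner moves to its chosen arm when it detects the first chip of an operation. A bet begins with a chip without signal, so this is early enough.

In each chip of a transfer, the learner uses the $\lceil0.97D\rceil$ rewards following detection. These all lie within the chip. It subtracts the baseline and, for each phase, correlates the results with every codeword. Put
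$$\mathcal E=\delta^2m\lceil0.97D\rceil/\sigma^2\ge2.9\beta .$$
If $v$ was sent, the normalized correlation with $\mathbf c(v')$ is $\sqrt{\mathcal E}\langle\mathbf c(v),\mathbf c(v')\rangle/m$ plus noise. This noise is $1$-sub-Gaussian, since the rounds are selected predictably. Thresholding at $0.91\sqrt{\mathcal E}$ identifies $v$ except with probability
$$e^{-0.004\mathcal E}+e^{\beta-0.405\mathcal E}\le2e^{-c\beta}.$$

On arm $a$, the learner thus recovers $v_a$, $\zeta$ and $e_a$, and hence $w_a$. For large $C_1$, a union bound over the phases makes the total failure probability at most $2^{-k}\le\varepsilon^2$.

### A.4 The other string stays hidden

**Proof of (iii).** Let $\mathcal T$ be the transcript of the first phase. Let $\iota$ be the arm that received more total weight, with ties going to $0$, and put $\bar\iota=1-\iota$. Arm $\bar\iota$ received weight at most $0.505\,mD$.

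Let $Q$ be the law of $\mathcal T$ when both signals are removed. Given $(v_0,v_1)$, the density of $\mathcal T$ relative to $Q$ is $\mathcal L_0(v_0)\mathcal L_1(v_1)$. Here $\mathcal L_a(v)$ is the product of the Gaussian likelihood ratios for the observations of arm $a$, and $\mathbb E_Q\mathcal L_a(v)=1$. Hence $v_0$ and $v_1$ are independent given $\mathcal T$, with posteriors
$$\pi_a(v)=e^{-\beta}\mathcal L_a(v)/\bar{\mathcal L}_a,\qquad \bar{\mathcal L}_a=2^{-b}\sum_v\mathcal L_a(v).$$

Under the true law, $\ln\mathcal L_a(v_a)=M_a+V_a/2$. Here $M_a$ is a martingale with conditionally Gaussian increments. Its total conditional variance $V_a$ is $\delta^2/\sigma^2$ times the weight of arm $a$, so $V_{\bar\iota}\le1.52\beta$. For each $a$, the exponential martingale inequality gives
$$\mathbb P(M_a>0.14\beta,\ V_a\le1.52\beta)\le e^{-0.006\beta}.$$
For the normalizing factor,
$$\mathbb P(\bar{\mathcal L}_a<e^{-0.05\beta})=\mathbb E_Q\big[\bar{\mathcal L}_0\bar{\mathcal L}_1\mathbf 1\{\bar{\mathcal L}_a<e^{-0.05\beta}\}\big]\le e^{-0.05\beta}.$$
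Outside these events, which have total probability at most $4e^{-0.006\beta}$,
$$\pi_{\bar\iota}(v_{\bar\iota})\le e^{-\beta+0.9\beta+0.05\beta}=e^{-0.05\beta}.$$

We use the leftover hash lemma (Håstad et al., 1999) in the following form. Suppose the atoms of the law of $v$ that exceed $p$ have total mass $\vartheta$, and $\zeta$ is uniform and independent of $v$. Then $(\zeta,\phi_\zeta(v))$ is within total variation $\vartheta+2^k\sqrt p$ of uniform.

Apply this conditionally on $(\mathcal T,v_\iota)$, with $p=e^{-0.05\beta}$. Replacing $e_{\bar\iota}$ by an independent uniform string changes the law of $(\mathcal T,\zeta,e_0,e_1)$ by at most
$$4e^{-0.006\beta}+2^ke^{-0.025\beta}\le2^{-k}.$$

The simulator draws $v_0,v_1,\zeta$ and the noise, and runs the policy through the first phase. It then requests $w_\iota$ and runs the other two phases with $e_{\bar\iota}$ uniform. Those phases depend only on $(\mathcal T,\zeta,e_0,e_1)$ and fresh randomness, so the bound holds for the whole transcript. ∎

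## B Proof of Theorem 1

### B.1 Proof of Lemma 2

In a menu, the skips before the query $j$ are independent and uniform, and they sum to $p_{j-1}$. This gives (a). After the query, $p_j$ is uniform given the learner's view.

Suppose $p_{i-1}$ is uniform given the view before transfer $i$. Then each of the pairs $(F_i\oplus p_{i-1},\,p_i)$ and $(p_i\oplus p_{i-1},\,p_i)$ is uniform given that view. So the received string is uniform, and $p_i$ is uniform given the new view. Induction completes the argument for menus.

In a lock, any $n-1$ shares are independent and uniform. A received string is therefore uniform unless it is the last share and all the others were received. This happens exactly when the guess equals the password. ∎

### B.2 Upper bounds

We prove the theorem with error $11\varepsilon$ and then rescale $\varepsilon$. The bounds on $S$ and $g$ follow from Lemma 1 and from $S\ge2^k$. All transitions are explicit uniform draws, so the construction takes polynomial time. Part (a) follows from Lemma 1(i).

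For (b), the learner follows the script and runs an optimal agent for $\mathcal M$. At menu $h$ it queries its current token together with the agent's action. It receives the next token and the observation. In step 3 it obtains $z_1$ with probability $\mathrm{val}(\mathcal M)$. It then opens every lock and wins every bet. Otherwise it tosses a coin for each bet.

When the script is followed without error, the outcome is a function of the data and the learner's coins, which are independent of $G$. By Lemma 1(i)–(ii) and Cauchy–Schwarz, failures add at most $2\sqrt2\,\varepsilon\,\mathbb EG$ in expectation. The expected regret per cycle, given the past, is thus at most $(1-\mathrm{val}(\mathcal M)+5\varepsilon)\mathbb EG$. The elementary renewal theorem gives (b).

### B.3 Lower bound for one cycle

Condition on all timings, and consider a cycle whose operations are all regular. Condition also on the policy's summary at the start of the cycle, which is independent of the cycle's data.

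Replace each transfer by its simulator. This changes the joint law of the data and the transcript by at most $2n_b2^{-k}\le\varepsilon$. By Lemma 2, each menu now amounts to at most one query and each lock to one guess. All other received strings are independent and uniform.

**The guarded game.** Let $y_1$ be the token received in step 1. Call the query at menu $h$ *legitimate* if all earlier menus received legitimate queries and its token coordinate is $y_h$. In that case, let $y_{h+1}$ be the token in the answer. Legitimate queries trace a trajectory $(x_h)$ of $\mathcal M$ with $y_h=\mathrm{tok}_h(x_h)$. The learner *wins* if its query in step 3 is legitimate and $x_{H+1}\in W$.

The guarded game makes two changes. Every illegitimate query is answered by $0$. If the learner does not win, all strings it receives in locks are independent and uniform. The two games can be coupled to agree until an illegitimate query names a token in $\mathrm{tok}_h(X)$, or a learner that did not win guesses a password. We bound the probabilities of these events in the guarded game.

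Before the query at menu $h$, the history depends on key $h$ only through $y_h$, if that token was received. Since $\gamma_h$ is uniform, $y_h$ is uniform and independent of $\alpha_h$, $x_h$ and the earlier history. For a queried $y\ne y_h$, the element
$$\mathrm{tok}_h^{-1}(y)=x_h+(y-y_h)/\alpha_h$$
is therefore uniform on $\mathbb F\setminus\{x_h\}$. If $y_h$ was not received, $\mathrm{tok}_h^{-1}(y)$ is uniform on $\mathbb F$. The first event thus has probability at most $(H+1)N/(|\mathbb F|-1)\le\varepsilon$.

If the learner does not win, its history is independent of all the passwords. The second event thus has probability at most $R2^{-k}\le\varepsilon$. Such a learner also enters each bet with a history independent of that bet's bit. By Lemma 1(iv), its expected regret is at least $(1-\varepsilon)G$.

**Extracting an agent.** In the guarded game, the tokens $y_h$ can be drawn in advance as independent uniform elements of $\mathbb F$, independent of $(\omega_h)$. Fix these tokens, the uniform strings received in menus, and all randomness of the policy and the simulators.

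The query at menu $h$ is then a function of the policy's summary at the start of that menu. If the query is legitimate, the summary at the end of the menu is a function of this summary and $o_h$. These functions define a $B$-bit agent for $\mathcal M$, which acts arbitrarily when the query is not of the form $(y_h,u)$. This agent reaches $W$ whenever the learner wins. Hence the winning probability is at most $\mathrm{val}_B(\mathcal M)$.

Regret on the bets lies in $[0,2G]$, and the real and guarded games differ with probability at most $3\varepsilon$. The real conditional expected regret of the cycle is therefore at least
$$(1-\mathrm{val}_B(\mathcal M)-7\varepsilon)\,G. \tag{1}$$

### B.4 Summing over cycles

Let $\nu$ be the number of cycles begun by time $T$. It is a stopping time for the independent sequence of cycles. For $T\ge\bar\tau/\varepsilon^2$, Wald's identity gives $\mathbb E\nu\ge T/\bar\tau\ge\varepsilon^{-2}$.

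These cycles have expected total stake $\mathbb E\nu\,\mathbb EG$. A cycle contains an irregular operation with probability at most $\varepsilon^2$. By Cauchy–Schwarz, such cycles carry at most a fraction $\sqrt2\,\varepsilon$ of the expected stake. The last cycle, which may be incomplete, has expected stake at most
$$\sqrt{\mathbb E\nu\,\mathbb EG^2}\le\sqrt2\,\varepsilon\,\mathbb E\nu\,\mathbb EG .$$
The complete regular cycles therefore have expected stake at least $(1-3\varepsilon)gT$. Regret is nonnegative, so (1) gives (c) with error $10\varepsilon$.

### B.5 Distinct fingerprints

In the noiseless regime, number the states $0,\dots,S-1$. Adjoin to the state a uniform $j\in\{0,\dots,S-1\}$ that is redrawn every round. With $\eta=\varepsilon2^{-2k-3}$, use the means
$$(1-\eta)\mu_{s,0}+\eta\,\frac jS,\qquad (1-\eta)\mu_{s,1}+\eta\,\frac{(j+s)\bmod S}{S}.$$
Distinct original means differ by at least $4\eta$. A single new reward is therefore equivalent to the old reward together with an independent uniform digit, while the pair of new means determines $(s,j)$.

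Single-unit policies transfer in both directions with the same memory. Each gap changes by at most $2\eta\le\varepsilon g$, and the number of states is squared. This completes the proof. ∎

## C Proofs of the Consequences

### C.1 Proof of Corollary 1

Every language in PSPACE has a bounded-error, private-coin interactive proof whose verifier runs in logarithmic space and polynomial time (Condon, 1991, with Shamir, 1992). Sequential repetition reduces the error to $\varepsilon/2$. With a step counter, the verifier can communicate only at fixed times, so timing reveals nothing to the prover.

For a fixed input, this is a POMDP of polynomial size. Its states are verifier configurations, its actions are prover symbols, its observations are verifier symbols, and its target is acceptance. Its value is at least $1-\varepsilon/2$ or at most $\varepsilon/2$. Theorem 1 with accuracy $\varepsilon/2$ gives the first claim.

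Suppose an algorithm as in the second claim exists. At a polynomial horizon $T$, its expected regret is at most $(1/2+\varepsilon)gT$ in the first case. By Theorem 1(c), it is at least $(1-\varepsilon)gT$ in the second. Since $1/g$ is polynomially bounded, polynomially many simulations distinguish the cases. ∎

### C.2 Proof of Corollary 2

We use the index problem from one-way communication complexity (Kremer et al., 1999). The POMDP first draws a hidden uniform $i\in\{1,\dots,n\}$. It shows independent uniform symbols $Y_1,\dots,Y_n\in\{1,\dots,n\}$, storing only $(i,Y_i)$. It then shows $i$, and the last action must equal $Y_i$. Its size is $O(n^2)$ and its value is $1$.

Let $Z$ be the memory of an $n$-bit agent just before $i$ is shown. The index $i$ is independent of $(Z,Y_1,\dots,Y_n)$. Since the symbols are independent, $\sum_jI(Y_j;Z)\le n$ bits. Fano's inequality gives $\mathrm{val}_n\le2/\log_2n$.

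Apply Theorem 1 with accuracy $\varepsilon/2$. For large $n$ we have $\mathrm{val}_n\le\varepsilon/2$ and $n\ge S^c$. ∎

### C.3 Proof of Theorem 2

Replace steps 1–3 of Algorithm 1 by a single lock with the fixed password $\theta\in\{0,1\}^n$ and content $z_1$. Take $R=n$ and $k=\lceil C\log_2(n/\varepsilon)\rceil$. The password is built into the script and need not be stored in the register. Lemma 1 gives an instance $I_\theta$. A learner that knows $\theta$ opens this lock, so $\rho^*\le5\varepsilon g$ as in Appendix B.2.

Let $I_\varnothing$ be the instance in which the first $n$ transfers carry independent uniform strings. There the learner receives no information about $z_1$ before step 4. Appendices B.3 and B.4 apply with winning probability zero and give
$$\mathbb E_\varnothing[\text{regret on bets up to }T]\ge(1-10\varepsilon)gT\qquad(T\ge\bar\tau/\varepsilon^2). \tag{2}$$

We now compare $I_\theta$ with $I_\varnothing$ over one cycle, given the past. Let $\mathcal T_j$ record the transcripts and timings of the first $j$ transfers. Let $w_{j,0},w_{j,1}$ be the strings of transfer $j$. For a character $\chi$ of the group $\{0,1\}^{2k}$, define
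$$\hat p_{j,a}(\chi)=\mathbb E_\varnothing[\chi(w_{j,a})\mid\mathcal T_j].$$

The law of the strings and $z_1$ under $I_\theta$ has density $\sum_\chi\chi(z_1)\prod_j\chi(w_{j,\theta_j})$ relative to $I_\varnothing$. Under $I_\varnothing$, the pairs of strings are independent given $\mathcal T_n$, because the likelihood factors over transfers. The likelihood ratio of $(\mathcal T_n,z_1)$ is therefore
$$1+\sum_{\chi\ne1}\chi(z_1)\prod_{j=1}^n\hat p_{j,\theta_j}(\chi).$$
The rest of the cycle has the same conditional law in both instances. Averaged over $\theta$, the total variation for the cycle is thus at most
$$\sum_{\chi\ne1}\mathbb E_\varnothing\prod_{j=1}^n\frac{|\hat p_{j,0}(\chi)|+|\hat p_{j,1}(\chi)|}{2}. \tag{3}$$

Fix $\chi\ne1$, $\mathcal T_{j-1}$ and a regular timing for transfer $j$. Let $\bar\iota$ be the side not named in Lemma 1(iii). The expectation of $|\hat p_{j,\bar\iota}(\chi)|$ equals that of $\mathrm{sign}(\hat p_{j,\bar\iota}(\chi))\,\chi(w_{j,\bar\iota})$. Under the simulator, $w_{j,\bar\iota}$ is uniform and independent of the transcript, so the latter expectation is zero. Under the real law it is therefore at most $2\cdot2^{-k}$.

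Irregular timing has probability at most $2^{-k}$. Hence the $j$th factor in (3) has conditional mean at most $1/2+2^{1-k}\le0.6$ given $\mathcal T_{j-1}$. So (3) is at most $4^k(0.6)^n$.

At most $T\le2^{n/2}$ cycles begin by time $T$. Sum their conditional distances, with the past drawn under $I_\varnothing$. On average over $\theta$, the joint laws of the transcripts, timings and bet bits are within total variation
$$2^{n/2}\,4^k\,(0.6)^n\le\varepsilon g$$
for all large $n$. Regret on the bets is a function of these variables and is at most $T$. By (2), the average regret under $I_\theta$ is at least $(1-11\varepsilon)gT$. Rescaling $\varepsilon$ completes the proof. ∎
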